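\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Sequence Reconstruction for Reed-Solomon Codes without List Decoding}}
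\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Levenshtein's \emph{sequence reconstruction problem}, a codeword has to be recovered from $N$ distinct reads, each with at most $t$ substitutions, where $N$ exceeds the size of every intersection of two radius-$t$ balls around distinct codewords. For an $[n,k]$ Reed-Solomon code, Singhvi, Con, Kiah and Yaakobi used Koetter-Vardy soft decoding to do this in time linear in $N$, up to a radius that can exceed the Johnson radius. We give an elementary proof of their theorem, using only the pigeonhole principle and the classical errors-and-erasures decoder. Our decoder takes $\cO(nN+n^2)$ operations for every $t\le n-k$.
\end{abstract}

\section{Introduction}

In the \emph{sequence reconstruction} problem of Levenshtein \cite{L01A,L01B}, a receiver holds several distinct noisy copies, or \emph{reads}, of one codeword. Two questions arise: how many reads determine the codeword, and how quickly it can then be found. This paper is about the second question, for substitution errors.

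Let $\cC\subseteq\F_q^n$ be a code of minimum distance $d$, and write $B_t(\bfx)$ for the Hamming ball of radius $t$ around $\bfx$. Put
\[
N_{n,q}(t,d)\triangleq\max_{\bfx\ne\bfx'\in\cC}|B_t(\bfx)\cap B_t(\bfx')|\;.
\]
Any set $Y\subseteq B_t(\bfc)$ of $N>N_{n,q}(t,d)$ reads determines the codeword $\bfc$. Levenshtein \cite{L01A} found a formula for this threshold, but we need only its definition.

The input consists of $nN$ symbols, so the aim is a running time of $\cO(nN)$. As in \cite{SCKY24}, time is counted in operations over $\F_q$. An operation on a counter and an access to a table also have unit cost.

\subsection{Known Reconstruction Decoders}

\subsubsection{Decoders based on voting}
For $\cC=\F_q^n$, a vote in each position recovers $\bfc$ \cite{L01A}. For codes of larger distance, voting with a threshold was combined with unique decoding in \cite{AY21} for $q=2$ and in \cite{JLL23} for general $q$. The resulting bound is $nN$ times a factor that grows with $q$, $t$ and $d$; see the discussion in \cite{SCKY24}. For binary codes, \cite{WYZ26} gives a decoder under a different hypothesis, on the distances between the reads.

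\subsubsection{List decoding one read}
One can list decode a single read and compare each candidate with all of $Y$. For Reed-Solomon codes of rate $R$, the Guruswami-Sudan algorithm \cite{GS99} supplies the list up to the Johnson radius $1-\sqrt R$. Recent algorithms approach the radius $1-R$ over prime fields \cite{BCPZZ26,J26}. Their bounds on the list size are polynomial, and direct comparison costs $nN$ times the list size.

\subsubsection{Soft decoding two reads}
The closest work is that of Singhvi, Con, Kiah and Yaakobi \cite{SCKY24}. They find two reads that are far apart, turn them into a multiplicity matrix, and estimate its cost and the score of $\bfc$. They then apply the Koetter-Vardy algorithm \cite{KV03}, which interpolates a bivariate polynomial with prescribed multiplicities and factors it. This gives Theorem~\ref{thm:scky} below, and we know of no other earlier proof of it. The method was carried over to random substitutions in \cite{SKY26}.

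\subsection{Our Decoder}

We first recall the codes \cite{RS60} and the theorem to be proved.

\begin{definition}
Let $1\le k\le n\le q$, and fix distinct $\alpha_1,\ldots,\alpha_n\in\F_q$. The corresponding $[n,k]_q$ \emph{Reed-Solomon (RS) code} consists of the words $(f(\alpha_1),\ldots,f(\alpha_n))$ with $f\in\F_q[X]$ and $\deg f<k$. Its minimum distance is $d=n-k+1$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{SCKY24}}]\label{thm:scky}
Fix $\varepsilon>0$. Suppose that $\cC$ is an $[n,k]_q$ RS code and that the integers $t$ and $\ell=t-\floor{\frac{d-1}{2}}$ satisfy
\begin{equation}\label{eq:radius}
\frac tn\le1-\sqrt{\frac kn\left(1-\frac{\ell}{2n}+\varepsilon\right)}\;.
\end{equation}
Then every $\bfc\in\cC$ can be recovered from any set $Y\subseteq B_t(\bfc)$ of $N>N_{n,q}(t,d)$ reads in time $\cO(nN+n^3\varepsilon^{-6})$.
\end{theorem}

All that we use of \eqref{eq:radius} is its consequence $t\le n-k$. Thus we prove the following stronger statement.

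\begin{theorem}\label{thm:main}
Suppose that $\cC$ is an $[n,k]_q$ RS code and that $0\le t\le n-k$. A deterministic algorithm recovers every $\bfc\in\cC$ from any set $Y\subseteq B_t(\bfc)$ of $N>N_{n,q}(t,d)$ reads in time $\cO(nN+n^2)$. The implied constant is absolute.
\end{theorem}

The idea is to take a vote in each position. If every vote is right, we have $\bfc$. If the vote in position $j$ is wrong, then at least $N/q$ reads share an error there, and we keep these reads and erase position $j$. As we do not know the first wrong position, we try all of them. After $i$ erasures there are at most $\binom ni$ branches, with about $N/q^i$ reads each. Since $n\le q$, all branches together hold $\cO(N)$ reads.

\begin{remark}
Theorem~\ref{thm:main} also contains \cite[Theorem 2]{SCKY24}, which allows $\ell/n$ in place of $\ell/(2n)$ in \eqref{eq:radius} at the price of $nN^2$ in place of $nN$. It does not replace the list decoder of \cite[Proposition 2]{SCKY24}, which needs only two distant reads. Our argument depends on $N$ being above the threshold.
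\end{remark}

\begin{remark}
Several ingredients have precedents. Voting is from \cite{L01A}, and splitting the reads by one symbol and continuing with a large class is used for insertions and deletions in \cite{L01B}. Trying several erasure patterns goes back to Forney \cite{F66}. Producing candidates with a unique decoder and checking them against the reads appears in \cite{YB19,AY21}. Our base case, which decodes two reads after locating a position where they differ, is the analogue for substitutions of \cite[Section V]{PGK22}.
\end{remark}

\subsection{Decoding Errors and Erasures}

For $S\subseteq[n]=\{1,\ldots,n\}$, let $\Delta_S(\bfx,\bfy)$ be the number of positions \emph{outside} $S$ in which $\bfx$ and $\bfy$ differ. The only result that we quote is the classical syndrome decoder, which works up to half the minimum distance.\footnote{It is often presented for nonzero evaluation points. If $\alpha_i=0$, run it twice: in the code punctured at $i$, and in the code shortened at $i$ with $y_i$ taken to be correct.}

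\begin{theorem}[{\cite{F65,M69}; see \cite[Chapter 6]{R06}}]\label{thm:dec}
For an $[n,k]_q$ RS code there is a deterministic algorithm $\Dec(\bfy,S)$ that returns the codeword $\bfx$ with
\[
2\Delta_S(\bfx,\bfy)+|S|<d
\]
if there is one, and nothing otherwise. Each call takes time $\cO(nd)$, after a single precomputation in time $\cO(n^2)$.
\end{theorem}

\section{Testing Codewords Using Samples of the Reads}

From now on $\cC$, $t$, $\bfc$, $Y$ and $N$ are as in Theorem~\ref{thm:main}. We define the sets of reads that the decoder keeps, and show that testing $n+1$ codewords against such a set costs, up to a constant, no more than reading it.

\begin{definition}
A \emph{sample} is a pair $(S,Z)$, where $S\subseteq[n]$ and $Z\subseteq Y$ is a set of $\ceil{N/q^{|S|}}$ reads that coincide on $S$. A codeword $\bfx$ \emph{fits} the sample if
\[
\Delta_S(\bfx,\bfy)\le t-|S|\quad\text{for all }\bfy\in Z\;.
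\]
\end{definition}

For example, $(\emptyset,Y)$ is a sample, and $\bfc$ fits it.

\begin{lemma}\label{lem:unique}
At most one codeword fits a given sample.
\end{lemma}
\begin{proof}
Overwrite the positions of $S$ in the reads of $Z$ in all possible ways. This gives $q^{|S|}|Z|\ge N$ distinct words, all within distance $t$ of every codeword that fits $(S,Z)$. The balls of two distinct codewords share fewer than $N$ words.
\end{proof}

The \emph{vote} of a sample $(S,Z)$ is the word $\bfz$ in which $z_j$ is a most frequent symbol in position $j$ of the reads of $Z$. For $j\notin S$, the pigeonhole principle lets us choose a set $Z_j\subseteq Z$ of $\ceil{|Z|/q}=\ceil{N/q^{|S|+1}}$ reads with the symbol $z_j$ in position $j$. Then $(S\cup\{j\},Z_j)$ is a sample, which we call \emph{child $j$}. A codeword with $x_j\ne z_j$ differs in position $j$ from every read of $Z_j$, so
\begin{equation}\label{eq:child}
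\bfx\text{ fits }(S,Z)\text{ and }x_j\ne z_j
\;\Longrightarrow\;\bfx\text{ fits child }j\;.
\end{equation}
When $|Z|\ge q$, a table of $q$ counters yields the vote and all the children in time $\cO(n|Z|)$.

\begin{lemma}\label{lem:select}
Let $(S,Z)$ be a sample with $|Z|\ge q$, and let $\cL$ be a list of at most $n+1$ codewords. In time $\cO(n|Z|)$ one can find a member of $\cL$ that fits $(S,Z)$, or decide that none does.
\end{lemma}
\begin{proof}
For each $j\notin S$ in turn, consider the remaining members $\bfx$ of $\cL$ with $x_j\ne z_j$. Test them against child $j$ until one fits. Keep that one, if there is one, and delete the others under consideration. A codeword that fits $(S,Z)$ is never lost: whenever it is considered, it fits the child by \eqref{eq:child}, so it equals the member kept by Lemma~\ref{lem:unique}.

At most $n$ tests succeed, and at most $n+1$ fail because a failure deletes a member. Since $n\le q\le|Z|$, a test costs $\cO(n\ceil{|Z|/q})=\cO(|Z|)$. The whole pass therefore costs $\cO(n|Z|)$.

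The sets $D(\bfx)=\{j\notin S:x_j\ne z_j\}$ of the surviving members are now pairwise disjoint. For a read $\bfy\in Z$, compute $\Delta_S(\bfz,\bfy)$ once. Each $\Delta_S(\bfx,\bfy)$ is obtained from it by examining only the positions in $D(\bfx)$. Hence all survivors together are compared with $\bfy$ in time $\cO(n)$, and with all of $Z$ in time $\cO(n|Z|)$.
\end{proof}

\section{Reconstructing the Codeword Using Only Unique Decoding}

If $2t<d$, then $\Dec(\bfy,\emptyset)=\bfc$ for any read $\bfy$, and Theorem~\ref{thm:main} holds. We therefore assume that $d/2\le t<d$ and put
\[
s\triangleq2t-d\;,\qquad\text{so that}\quad0\le s\le d-2\;.
\]
This is the depth of the recursion. Section~\ref{sec:correct} describes the decoder and proves it correct, and Section~\ref{sec:time} bounds its running time.

\subsection{Turning Wrong Votes into Erasures}\label{sec:correct}

We first check that there are enough reads to reach depth $s$.

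\begin{lemma}\label{lem:many}
We have $N>(d-s)q^s$.
\end{lemma}
\begin{proof}
Take two codewords at distance $d$, and fix $s$ of the positions where they differ. Form a word as follows. Copy the codewords where they agree, and fill the $s$ fixed positions arbitrarily. Of the other $d-s=2(d-t)$ positions, copy half from one codeword and half from the other. The word is within distance $s+(d-t)=t$ of both codewords, and there are $\binom{d-s}{d-t}q^s\ge(d-s)q^s$ such words.
\end{proof}

In particular, a sample has at least two reads if $|S|=s$, and at least $q$ reads if $|S|<s$. So every step of Algorithm~\ref{alg:rec} can be carried out. Its third argument $\bfw$, passed by value, records the votes that have been accepted so far. We set $\max\emptyset=0$.

\begin{algorithm}[ht]
\caption{The decoder $\Rec(S,Z,\bfw)$}\label{alg:rec}
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
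\Input{A sample $(S,Z)$ with $|S|\le s$, and $\bfw\in\F_q^n$}
\Output{A codeword, or nothing}
\If{$|S|=s$}{
Choose $\bfu,\bfv\in Z$ and $j$ with $u_j\ne v_j$\;
Return whichever of $\Dec(\bfu,S\cup\{j\})$ and $\Dec(\bfv,S\cup\{j\})$ fits $(S,Z)$, or else nothing\;
}
Compute the vote $\bfz$ and the children of $(S,Z)$\;
Set $w_j=z_j$ for all $j>\max S$\;
Let $\cL$ list the outputs of $\Dec(\bfw,S)$ and of $\Rec(S\cup\{j\},Z_j,\bfw)$ for all $j>\max S$\;
Using Lemma~\ref{lem:select}, return the member of $\cL$ that fits $(S,Z)$, or else nothing\;
\end{algorithm}

\begin{proposition}\label{prop:correct}
Suppose that $\bfc$ fits the sample $(S,Z)$, where $|S|\le s$, and that $w_i=c_i$ for all $i\notin S$ with $i<\max S$. Then $\Rec(S,Z,\bfw)$ returns $\bfc$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:unique}, it suffices to show that $\bfc$ is among the candidates. We use downward induction on $|S|$.

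Let $|S|=s$. The reads coincide on $S$, so $j\notin S$. One of $\bfu,\bfv$ is wrong in position $j$, and thus has at most $t-s-1$ errors outside $S\cup\{j\}$. As
\[
2(t-s-1)+(s+1)=d-1\;,
\]
Theorem~\ref{thm:dec} decodes this read to $\bfc$.

Let $|S|<s$, and consider $\bfw$ after its update. If it agrees with $\bfc$ outside $S$, then $\Dec(\bfw,S)=\bfc$. Otherwise let $j$ be the first position outside $S$ with $w_j\ne c_j$. By hypothesis $j>\max S$, so $z_j=w_j\ne c_j$, and $\bfc$ fits child $j$ by \eqref{eq:child}. By the choice of $j$, the induction hypothesis applies to $\Rec(S\cup\{j\},Z_j,\bfw)$, which therefore returns $\bfc$.
\end{proof}

\subsection{Counting the Operations}\label{sec:time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:correct}, $\Rec(\emptyset,Y,\boldsymbol0)$ returns $\bfc$. Apart from its recursive calls, a call with $|S|<s$ costs $\cO(n|Z|)$, by Lemma~\ref{lem:select} and because $d\le n\le q\le|Z|$. A call with $|S|=s$ costs $\cO(n|Z|+nd)$.

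Positions enter $S$ in increasing order, so each set $S$ occurs in at most one call. As $\binom ni\le q^i/i!$ and $N>q^s$, the sum of $|Z|$ over all calls is at most
\[
\sum_{i=0}^s\binom ni\ceil{\frac N{q^i}}\le\sum_{i=0}^s\frac{2N}{i!}<6N\;.
\]
Moreover, $d\le(s+1)(d-s)\le2\,s!\,(d-s)$. By Lemma~\ref{lem:many}, the terms $nd$ therefore add up to at most
\[
nd\binom ns\le2n(d-s)q^s<2nN\;.
\]
With the precomputation for $\Dec$, the total is $\cO(nN+n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scky}]
Since $Y$ is nonempty, $t\ge0$, so both $\ell$ and $\ell/2$ are at most $t$. Hence \eqref{eq:radius}, or its variant with $\ell/n$, gives $n-t\ge0$ and
\[
(n-t)^2\ge k(n-t+\varepsilon n)>k(n-t)\;.
\]
Thus $t<n-k$, and Theorem~\ref{thm:main} applies. Finally, $n^2\le n^3\varepsilon^{-6}$ for all $n\ge\varepsilon^6$, and so for every $n$ when $\varepsilon\le1$.
\end{proof}

\end{document}
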